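\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The limits of radial basis and stable spline kernels\\ in nonlinear system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pillonetto (2016) introduced the nonlinear stable spline (NSS) kernel and found in simulations that it outperforms a Gaussian kernel whose memory is chosen by an oracle. We show how large this advantage can be, and how little room is left beyond it. The setting is a discrete-time output error model observed along one trajectory, with white Gaussian input and independent white Gaussian noise. Consider a stable first-order filter with nonzero pole, followed by $\tanh$. With high probability, every combination of radial basis functions centred at the $N$ observed regressors has squared prediction error at least $\exp(-C\log N/\log\log N)$, which decays more slowly than any power of $N$. This holds even if an oracle selects the memory, the radial profiles and the coefficients, and it is sharp up to the value of $C$. With prescribed hyperparameters, the NSS kernel instead has worst-case risk
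\[
N^{-1}\exp\Big\{(1+o(1))\,\pi\sqrt{\tfrac{2\log N}{3\log(1/\alpha)}}\Big\}
\]
over a class of analytic systems whose memory fades at the rate set by the kernel parameter $\alpha$. The class contains the system above when $\alpha$ exceeds the square of its pole. No estimator improves the constant in this exponent, either on the class or on a ball of the NSS space.
\end{abstract}

\section{Introduction}

A causal time-invariant system maps the past of its input to the present value of its output. Identifying it is thus a regression problem whose input locations $x_t$ are input histories. Given a reproducing kernel Hilbert space (RKHS) $\HH$ of such maps and outputs $y_1,\dots,y_N$, one can use the regularization network (RN)
\begin{equation}\label{RN}
\hat g_N=\arg\min_{g\in\HH}\ \frac1N\sum_{t=1}^N\big(y_t-g(x_t)\big)^2+\gamma\|g\|_\HH^2 .
\end{equation}

This viewpoint is developed in \cite{Pil}. That work notes that radial basis kernels treat recent and remote inputs alike, and proposes the nonlinear stable spline (NSS) kernel, which discounts the past geometrically. The evidence for NSS is a Monte Carlo study, where it beats a Gaussian kernel whose number of lags is chosen by an oracle. The same work proves that (\ref{RN}) is consistent under a covariance summability condition, provided that the system belongs to $\HH$. The resulting bound on the unsquared error is at best of order $N^{-1/6}$.

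Two questions remain. The first is whether the weakness of radial kernels could be cured by another profile or by better tuning. The second is how fast NSS really converges, and whether some other estimator could be faster.

Lower bounds for rotation-invariant kernels are known from high-dimensional regression \cite{GMMM,DWY}. There, the samples are independent and the dimension is prescribed to grow as a power of $N$. In our problem the system is fixed, the regressors are overlapping windows of one signal, and the user chooses the dimension. The bound must therefore hold in all dimensions at once. The decisive ones turn out to be smaller than $\log N$.

As for upper bounds, Gaussian kernels attain almost parametric rates on analytic functions of a fixed number of variables \cite{LB,VZ}. Functions of infinitely many variables with tensor product smoothness are studied in \cite{IS} for the white noise model, and in \cite{GO} for deterministic approximation, where counting multi-indices leads to subexponential errors. For dynamic systems, \cite{DW,ZT} give learning guarantees from dependent data, \cite{HCS} models fading memory with kernels, and \cite{PHB} computes the metric entropy of Lipschitz fading memory classes. To our knowledge, neither question above is answered by this literature.

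For white Gaussian input and independent white Gaussian noise, we obtain the following results.
\begin{itemize}
\item Take a Wiener system with a stable rational filter that is not FIR and a nondecreasing Lipschitz nonlinearity. Radial basis functions centred at the data cannot identify it at any polynomial rate unless the nonlinearity is an entire function.
\item For the nonlinearity $\tanh$, their best squared error is $\exp(-\Theta(\log N/\log\log N))$.
\item The NSS kernel has risk $N^{-1+o(1)}$ on analytic systems whose memory fades at the rate of the kernel. For $\alpha$ close enough to one, these include the $\tanh$ system and the two benchmarks of \cite{Pil}. The benchmarks lie outside the NSS space.
\item We find the leading term of the factor $N^{o(1)}$ and show that no estimator can reduce it. Its constant comes from the Hardy--Ramanujan formula for integer partitions.
\end{itemize}

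Section \ref{S2} fixes the setting. Section \ref{S3} states the lower bound for radial kernels. Section \ref{S4} gives the convergence rates and the minimax bound. Conclusions follow, and the longer proofs are in the Appendix.

\section{Brief overview on the model and the kernels}\label{S2}

The inputs $u_t$, $t\in\mathbb Z$, are independent standard Gaussian variables. We observe $(x_t,y_t)$ for $t=1,\dots,N$, where
\begin{equation}\label{model}
x_t=[u_t\ \ u_{t-1}\ \ u_{t-2}\ \dots]^T,\qquad y_t=f(x_t)+e_t .
\end{equation}
The $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $u$, and $\sigma>0$. Errors are measured by $\|g\|_x^2=\int g^2d\mu_x$, where $\mu_x$ is the law of $x_t$.

We write $x(j)$, $j\ge1$, for the entries of $x$, and $x^m$ for the vector of the first $m$ entries, padded with zeros when needed. The Euclidean norm is $|\cdot|$. For $0<\alpha<1$ let
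\[
|x|_\alpha^2=\sum_{j\ge1}\alpha^j|x(j)|^2,\qquad \X=\{x:\ |x|_\alpha<\infty\}.
\]
The space $\X$ contains all bounded sequences and, almost surely, all the $x_t$. Throughout,
\begin{equation}\label{Gamma}
L=\log N,\qquad \beta=\log(1/\alpha),\qquad \Gamma_N=\pi\sqrt{\frac{2L}{3\beta}} .
\end{equation}
The letters $c,C$ denote positive constants. They may change from line to line and depend on the fixed parameters of a statement, but not on $N$.

\paragraph{The two kernels.} The Gaussian kernel with memory $m$ and the NSS kernel of \cite{Pil} are
\begin{align}
\K(a,x)&=\exp\big(-|a^m-x^m|^2/\eta\big),\label{GK}\\
\K(a,x)&=a^TK_\alpha x\ \exp\big(-(a-x)^TK_\alpha(a-x)/\eta\big).\label{NSS}
\end{align}
Here $K_\alpha$ is either $\mathrm{diag}(\alpha^j)$ or the stable spline matrix $K_\alpha(i,j)=\alpha^{\max(i,j)}$. All results hold for both choices.

Note that $\alpha^{\max(i,j)}=\alpha^{i/2}\alpha^{|i-j|/2}\alpha^{j/2}$, and that the Toeplitz matrix $\alpha^{|i-j|/2}$ has a symbol bounded above and away from zero. Hence $c|x|_\alpha^2\le x^TK_\alpha x\le C|x|_\alpha^2$, and the eigenvalues of $K_\alpha$ on $\ell_2$ satisfy
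\begin{equation}\label{sj}
c\alpha^j\le s_j\le C\alpha^j .
\end{equation}
Let $v_j$ be orthonormal eigenvectors. The coordinates $z_j(x)=\sqrt{s_j}\,v_j^Tx$ extend by continuity to an isomorphism from $\X$ onto $\ell_2$, with $a^TK_\alpha x=z(a)^Tz(x)$. Under $\mu_x$ the $z_j$ are independent $\mathcal N(0,s_j)$ variables. For the kernel (\ref{GK}) we instead set $z=x^m$ and $s_1=\dots=s_m=1$.

\paragraph{Orthonormal bases.} For a finitely supported multi-index $n$, let $|n|=\sum_jn_j$ and
\[
b_n(z)=e^{-z^Tz/\eta}\prod_j\frac{(\sqrt{2/\eta}\,z_j)^{n_j}}{\sqrt{n_j!}} .
\]
The exponential series gives
\begin{equation}\label{expans}
\sum_nb_n(z)b_n(z')=e^{-|z-z'|^2/\eta},\qquad
\sum_n\frac{\eta|n|}2\,b_n(z)b_n(z')=z^Tz'\,e^{-|z-z'|^2/\eta}.
\end{equation}
Power series coefficients are unique. So the $b_n$ form an orthonormal basis of the Gaussian RKHS, as in \cite{SHS}, and the functions $\sqrt{\eta|n|/2}\,b_n$, $n\ne0$, form one of the NSS space.

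\section{Radial basis kernels and the Wiener system scenario}\label{S3}

\subsection{The oracle}

The oracle of \cite{Pil} selects the memory. Ours knows $f$ and selects everything except the centres.

\begin{definition}[oracle error]
Let $\mathcal G_{N,m}$ be the set of functions
\[
g(x)=\sum_{i=1}^Nh_i\big(|x^m|,\ (x_i^m)^Tx^m\big),
\]
where the $h_i$ are arbitrary Borel functions such that each term has finite norm $\|\cdot\|_x$. The oracle error is
\[
\Delta_N(f)=\inf_{m\ge1}\ \inf_{g\in\mathcal G_{N,m}}\|g-f\|_x^2 .
\]
\end{definition}

By the representer theorem, $\Delta_N(f)$ is a lower bound on the squared error of (\ref{RN}) for every rotation-invariant kernel on $\R^m$ with square integrable sections. Examples are the Gaussian, Laplacian, Mat\'ern and polynomial kernels. The bound holds for any tuning rule and any loss. It also covers sums of such kernels with a common memory, and networks with a different width at each centre.

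\subsection{The lower bound}

We consider Wiener systems $f(x)=\varphi(\theta^Tx)$ with $\theta\in\ell_2$ and
\begin{equation}\label{tail}
\sum_{j>m}\theta_j^2\ge c_\theta\varrho^m\quad\text{for all }m\ge0,
\end{equation}
for some $c_\theta>0$ and $0<\varrho<1$. Every stable rational filter that is not FIR satisfies (\ref{tail}). Indeed, its impulse response is eventually a nonzero free response of an observable system with invertible state matrix.

\begin{proposition}[no polynomial rate for radial kernels]\label{Pradial}
Let $f(x)=\varphi(\theta^Tx)$, where $\theta$ satisfies (\ref{tail}) and $\varphi$ is Lipschitz, nondecreasing and not constant.
\begin{enumerate}
\item Suppose that $\varphi$ is not the restriction of an entire function. Then for every $\kappa>0$ there are infinitely many $N$ such that $\Delta_N(f)\ge N^{-\kappa}$ with probability at least $1-1/N$.
\item Suppose that $\varphi=\tanh$. Then for all large $N$, with probability at least $1-1/N$,
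\[
\Delta_N(f)\ge\exp\Big(-C\,\frac{\log N}{\log\log N}\Big).
\]
\end{enumerate}
\end{proposition}

The first statement covers saturations, dead zones, $\arctan$ and the logistic function. Neither statement involves the outputs, so both hold for noiseless data as well.

The mechanism is a conflict between memory and degree. A squared error $e^{-\ell}$ requires a memory of order at least $\ell$. For $\tanh$ it also requires spherical harmonics of degree much larger than $\ell$. Once $\ell\log\ell$ exceeds a multiple of $\log N$, the kernel sections at the observed regressors cannot reproduce these components of $f$.

\section{Convergence rates of regularization networks}\label{S4}

\subsection{Analytic systems with fading memory}

\begin{definition}[the class $\A$]
Let $0<\alpha<1$, $\delta,M>0$ and $p\ge1$. The class $\A=\A(\alpha,\delta,M,p)$ contains the systems $f:\X\to\R$ with $f(0)=0$ that extend to the tube $\{x+ia:\ x,a\in\X,\ |a|_\alpha<\delta\}$, holomorphically along every complex line, and satisfy
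\[
|f(\zeta)|\le M(1+|\zeta|_\alpha)^p\quad\text{on the tube}.
\]
\end{definition}

These systems are BIBO stable. By Cauchy's estimate their memory fades, in the sense that
\begin{equation}\label{Lip}
|f(x)-f(a)|\le C(1+|x|_\alpha+|a|_\alpha)^p\,|x-a|_\alpha,\qquad x,a\in\X .
\end{equation}

For suitable $\delta,M,p$, the class contains $\tanh(\theta^Tx)$ whenever $\sum_j\theta_j^2\alpha^{-j}<\infty$. If $\alpha>0.95^2$, it also contains the benchmarks of \cite{Pil}. These consist of a cubic polynomial in seven input samples, with or without an added linear filter whose poles have modulus at most $0.95$.

\begin{proposition}[balls of the NSS space]\label{Pball}
Let $\HH$ be the RKHS of (\ref{NSS}) and let $\delta,r>0$. Then the ball $\{\|g\|_\HH\le r\}$ is contained in $\A(\alpha,\delta,Cr,1)$, where $C$ depends only on $\alpha,\delta,\eta$.
\end{proposition}

\begin{proof}
For complex $z$, the computation behind (\ref{expans}) gives
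\[
\sum_n\frac{\eta|n|}2|b_n(z)|^2=|z|^2e^{4|\im z|^2/\eta}.
\]
Hence the basis expansion of $g$ converges at $z$, and its partial sums are bounded by $r|z|e^{2|\im z|^2/\eta}$. The limit is holomorphic along complex lines by Vitali's theorem, and it vanishes at zero.
\end{proof}

In particular, elements of the NSS space grow at most linearly. The cubic benchmarks therefore do not satisfy the hypothesis $f\in\HH$ of the consistency result in \cite{Pil}. The next proposition does not need it.

\subsection{Upper bounds}

\begin{proposition}[rates of the two networks]\label{Pupper}
Assume (\ref{model}), and set $\eta=(\log N)^{-4}$ and $\gamma=(\log N)^4/N$. The following hold for all large $N$.
\begin{enumerate}
\item The RN with the NSS kernel, built with the same $\alpha$ as $\A$, satisfies
\[
\sup_{f\in\A}\E\|\hat g_N-f\|_x^2\le\frac1N\exp\big(\Gamma_N+C(\log\log N)^2\big).
\]
\item The RN with the Gaussian kernel and memory $m=\lfloor\log N/(50\log\log N)\rfloor$ satisfies
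\[
\sup_{f\in\A}\E\|\hat g_N-f\|_x^2\le\exp\Big(-c\,\frac{\log N}{\log\log N}\Big).
\]
\end{enumerate}
\end{proposition}

The hyperparameters do not depend on $\delta,M,p$ or $\sigma$. The classes $\A$ increase with $\alpha$, so a conservative choice of $\alpha$ only affects the factor $N^{o(1)}$.

\subsection{The minimax lower bound}

\begin{proposition}[no estimator improves on NSS]\label{Pminimax}
Assume (\ref{model}). Let $\mathcal F$ be either $\A$ or a ball $\{\|g\|_\HH\le r\}$ of the NSS space, with fixed $\alpha$ and fixed $\eta,r>0$. For all large $N$, every estimator $\hat f$ satisfies
\[
\sup_{f\in\mathcal F}\E\|\hat f-f\|_x^2\ge\frac1N\exp\big(\Gamma_N-C\log\log N\big).
\]
\end{proposition}

Propositions \ref{Pball}--\ref{Pminimax} show that the minimax risk $R_N$ of either class obeys
\[
\log(NR_N)=\pi\sqrt{\frac{2\log N}{3\log(1/\alpha)}}+O\big((\log\log N)^2\big).
\]
The NSS network of Proposition \ref{Pupper} attains this expansion.

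\subsection{An example}

Let $0<|a|<1$ and consider the stationary system
\[
v_t=av_{t-1}+u_t,\qquad y_t=\tanh(v_t)+e_t .
\]
Here $\theta_j=a^{j-1}$, so Propositions \ref{Pradial} and \ref{Pupper} both apply, with any $\alpha\in(a^2,1)$. As $\tau\to0$, the NSS network reaches risk $\tau$ with at most $\tau^{-1-o(1)}$ samples. Every radial basis network centred at the data needs at least $\tau^{-c\log\log(1/\tau)}$ samples, and $\tau^{-C\log\log(1/\tau)}$ suffice for the Gaussian kernel.

\section{Conclusions}

Discounting the past inside the kernel can turn a rate slower than every power of $N$ into an almost parametric one. This already happens for a first-order Wiener system, and no choice of memory or radial profile closes the gap. On analytic fading memory systems, the worst-case risk of NSS can be improved by at most a factor $\exp(O((\log\log N)^2))$.

The results are asymptotic and concern output error models with white Gaussian input. The hyperparameters are prescribed, whereas \cite{Pil} estimates them by marginal likelihood. Finally, Proposition \ref{Pradial} concerns Wiener systems, and gives no lower bound for the polynomial benchmarks of \cite{Pil}.

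\section*{Appendix}

\subsection*{Proof of Proposition \ref{Pradial}}

We need three lemmas. Near orthogonality of zonal harmonics at the data points is the tool used in \cite{GMMM} for independent samples. Reduction to polynomial approximation in one variable is used for neural networks in \cite{Dan}. The first lemma deals with the overlap between regressors.

\begin{lemma}\label{Lsep}
There is an absolute constant $\nu_0\in(0,2^{-10}]$ with the following property. Let $m\ge4$, $0<\nu\le\nu_0$ and $X'=x_j^m$. Let $X$ be either $x_i^m$ with $i<j$, or a fixed nonzero vector. Then the angle between $X$ and $X'$ satisfies
\[
\PP\big(\sin^2\angle(X,X')<\nu\big)\le\nu^{m/10}.
\]
\end{lemma}

\begin{proof}
If $X$ is fixed, normalize it to length $\sqrt m$. Fix $a\in\R$ and condition on the inputs that precede the window $X'$. Each entry of $X$ is constant or older than the corresponding entry of $X'$. So $X'\mapsto X'-aX$ is an affine map with unit triangular matrix, and $X'-aX$ has density at most $(2\pi)^{-m/2}$. A ball of radius $r\sqrt m$ has volume at most $(2\pi er^2)^{m/2}$. Hence
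\begin{equation}\label{small}
\PP(|X'-aX|\le r\sqrt m)\le(\sqrt e\,r)^m .
\end{equation}

Put $\rho=\nu^{-1/8}$. The same volume bound and the chi-square Chernoff bound show that $|X|\ge\sqrt m/\rho$ and $|X|,|X'|\le\rho\sqrt m$, except with probability at most $(\sqrt e/\rho)^m+2(\sqrt2e^{-\rho^2/4})^m$.

Suppose that these inequalities hold and that the squared sine is below $\nu$. Projecting $X'$ on $X$ gives $\hat a$ with $|\hat a|\le\rho^2$ and $|X'-\hat aX|\le\nu^{3/8}\sqrt m$. Round $\hat a$ towards zero to a multiple $a$ of $\sqrt\nu$. Then $|X'-aX|\le2\nu^{3/8}\sqrt m$, and $a$ has at most $3\nu^{-3/4}$ possible values. By (\ref{small}), the probability in the statement is at most
\[
(\sqrt e\,\nu^{1/8})^m+2\big(\sqrt2e^{-\rho^2/4}\big)^m+3\nu^{-3/4}\big(2\sqrt e\,\nu^{3/8}\big)^m .
\]
Since $\nu^{-3/4}\le\nu^{-3m/16}$, this is at most $\nu^{m/10}$ when $\nu_0$ is small.
\end{proof}

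Let $Q_k$ be the Gegenbauer polynomial of degree $k$ for the sphere $S^{m-1}$, normalized by $Q_k(1)=1$. We use three classical facts \cite[Ch.~2]{AH}.
\begin{itemize}
\item If a square integrable function of $\omega\in S^{m-1}$ depends only on $\xi^T\omega$, with $|\xi|=1$, then its harmonic component of degree $k$ is a multiple of $Q_k(\xi^T\omega)$.
\item If $Y_{k,\xi}$ is the positive multiple of $Q_k(\xi^T\omega)$ with unit $L^2$ norm, then $\langle Y_{k,\xi},Y_{k,\xi'}\rangle=Q_k(\xi^T\xi')$.
\item One has $Q_k(t)=\E(t+iS\sqrt{1-t^2})^k$, where $S$ is a coordinate of a uniform point of $S^{m-2}$.
\end{itemize}

\begin{lemma}\label{Lgeg}
If $m\ge4$ and $1-t^2\ge\nu>0$, then $|Q_k(t)|\le e^{-k\nu^2/2}+\nu^{(m-2)/2}$.
\end{lemma}

\begin{proof}
By the third fact, $|Q_k(t)|\le\E\big(1-\nu(1-S^2)\big)^{k/2}$. The variable $1-S^2$ has law $\mathrm{Beta}(\frac{m-2}2,\frac12)$, whose density ratio to $\mathrm{Beta}(\frac{m-2}2,1)$ is increasing. Hence $\PP(1-S^2\le\nu)\le\nu^{(m-2)/2}$. Outside this event the integrand is at most $e^{-k\nu^2/2}$.
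\end{proof}

Define
\[
E_k(R)=\min_{\deg P<k}\int_{-R}^R|\varphi(v)-P(v)|^2dv .
\]

\begin{lemma}\label{Lred}
Under the assumptions of Proposition \ref{Pradial}, there are $c_1,C_1>0$, depending only on $\varphi$ and $\theta$, with the following property. Let $N\ge2$, $0<\nu\le\nu_0$ and
\[
\ell\ge C_1,\qquad \ell\log(1/\nu)\ge C_1L,\qquad k\ge6\nu^{-2}L .
\]
If $E_k(c_1\sqrt\ell)>e^{-\ell/2}$, then $\Delta_N(f)\ge e^{-\ell}$ with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
Suppose that $g\in\mathcal G_{N,m}$ satisfies $\|f-g\|_x^2<e^{-\ell}$. We derive a contradiction on an event that depends on neither $m$ nor $g$. The constant $C_1$ is taken large enough at each step.

\emph{The memory is long.} Let $\bar\varphi=\int\varphi'(\theta^Tx)d\mu_x>0$. For $j>m$, Gaussian integration by parts gives $\int(f-g)\,x(j)\,d\mu_x=\bar\varphi\theta_j$. By Bessel's inequality,
\[
\bar\varphi^2\sum_{j>m}\theta_j^2<e^{-\ell}.
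\]
With (\ref{tail}), this yields $m\ge m_0:=\lceil c_2\ell\rceil$, where $c_2=1/(2\log(1/\varrho))$. It also yields $|\theta^m|\ge|\theta|/2$. Since $\varphi$ is Lipschitz, the function $f_m(x)=\varphi((\theta^m)^Tx^m)$ satisfies
\begin{equation}\label{fm}
\|f_m-g\|_x^2\le Ce^{-\ell}.
\end{equation}

\emph{The directions are separated.} Put $\xi_0=\theta^m/|\theta^m|$ and $\xi_i=x_i^m/|x_i^m|$. Consider the event that $1-(\xi_i^T\xi_j)^2\ge\nu$ for all $0\le i<j\le N$ and all $m\ge m_0$ with $\theta^m\ne0$. By Lemma \ref{Lsep} it fails with probability at most $2N^2\nu^{m_0/10}\le1/N$.

On this event, Lemma \ref{Lgeg} gives
\[
|Q_l(\xi_i^T\xi_j)|\le N^{-3}+\nu^{m_0/4}\le\frac1{2N}\qquad(l\ge k,\ i\ne j).
\]
By Gershgorin's theorem, the Gram matrix of $Y_{l,\xi_0},\dots,Y_{l,\xi_N}$ has no eigenvalue below $1/2$. So, for every $l\ge k$, the squared distance from $Y_{l,\xi_0}$ to the span of the other $N$ harmonics is at least $1/2$.

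\emph{High degrees are missed.} Under $\mu_x$ we have $x^m=r\omega$, with $\omega$ uniform on the sphere and independent of $r$. The radius lies in $[\sqrt m/2,2\sqrt m]$ with probability at least $1/2$. By (\ref{fm}) we can fix $r$ in this interval so that every term of $g(r\omega)$ is square integrable in $\omega$ and
\[
\E_\omega|f_m(r\omega)-g(r\omega)|^2\le Ce^{-\ell}.
\]
Expand $f_m(r\omega)=\sum_la_lY_{l,\xi_0}(\omega)$. The component of degree $l$ of $g(r\omega)$ lies in the span of $Y_{l,\xi_1},\dots,Y_{l,\xi_N}$. Therefore $\frac12\sum_{l\ge k}a_l^2\le Ce^{-\ell}$. The terms with $l<k$ form a polynomial $P$ of degree less than $k$ in $v=r|\theta^m|\,\xi_0^T\omega$, and so
\[
\E_\omega|\varphi(v)-P(v)|^2\le Ce^{-\ell}.
\]

Put $\bar r=r|\theta^m|$, which lies between $|\theta|\sqrt m/4$ and $2|\theta|\sqrt m$. The density of $v$ is at least $c(\sqrt m/\bar r)(1-v^2/\bar r^2)^{(m-3)/2}$. For $|v|\le|\theta|\sqrt m/8$, this is at least $c\,e^{-16v^2/|\theta|^2}$. With $c_1=|\theta|\min(1,\sqrt{c_2})/8$ we obtain
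\[
E_k(c_1\sqrt\ell)\le Ce^{-3\ell/4}\le e^{-\ell/2},
\]
which is the contradiction.
\end{proof}

\emph{First statement.} Suppose that it fails for some $\kappa$. Fix $\nu\le\nu_0$ with $\kappa\log(1/\nu)\ge C_1$, and apply Lemma \ref{Lred} with $\ell=\kappa L$ and $N=2^j$. For all large $j$ we get polynomials $P_j$ of degree at most $Cj$ such that
\[
\|\varphi-P_j\|_{L^2[-R_j,R_j]}\le e^{-cj},\qquad R_j=c_1\sqrt{\kappa j\log2}.
\]
The Legendre expansion and Bernstein's inequality on ellipses show that any polynomial $P$ of degree at most $d$ satisfies
\[
|P(\zeta)|\le\frac{d+1}{\sqrt{2R}}\,e^{d|\zeta|/R}\,\|P\|_{L^2[-R,R]},\qquad\zeta\in\mathbb C .
\]
Hence $|P_{j+1}(\zeta)-P_j(\zeta)|\le Cj\exp(C|\zeta|\sqrt j-cj)$. The $P_j$ thus converge locally uniformly to an entire function, which equals $\varphi$ on $\R$. This contradicts the assumption.

\emph{Second statement.} We have $\tanh v=\sum_{j\ge0}2v/(v^2+d_j^2)$ with $d_j=(j+\frac12)\pi$, uniformly on compact real intervals. Let $U_k$ be the Chebyshev polynomial of the second kind. Its Cauchy transform is
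\[
\int_{-1}^1\frac{U_k(t)\sqrt{1-t^2}}{\zeta-t}\,dt=\pi\big(\zeta-\sqrt{\zeta^2-1}\big)^{k+1},\qquad\zeta\notin[-1,1],
\]
with the branch that vanishes at infinity. Take $\zeta=id_j/R$ and $k$ odd. Then
\[
\int_{-1}^1\tanh(Rt)U_k(t)\sqrt{1-t^2}\,dt=(-1)^{(k-1)/2}\frac{2\pi}R\sum_{j\ge0}e^{-(k+1)\operatorname{arsinh}(d_j/R)} .
\]
The function $U_k(t)\sqrt{1-t^2}$ is bounded by one and orthogonal to all polynomials of degree less than $k$. Keeping the term $j=0$ and applying the Cauchy--Schwarz inequality, we get
\[
E_k(R)\ge\frac{2\pi^2}R\,e^{-\pi(k+1)/R}.
\]
Choose $\nu=L^{-1/8}$, $\ell=8C_1L/\log L$, and the least odd $k\ge6L^{5/4}$. For large $N$,
\[
E_k(c_1\sqrt\ell)\ge\exp\big(-CL^{3/4}\sqrt{\log L}\big)>e^{-\ell/2}.
\]
Lemma \ref{Lred} completes the proof.\hfill$\blacksquare$

\subsection*{Proof of Proposition \ref{Pupper}}

We treat the two kernels together. For the Gaussian kernel, $m$ is the memory in the statement. For NSS we put $m=\lceil8L/\beta\rceil$, a quantity used only in the analysis. Throughout, $N$ is large and the constants are uniform over $f\in\A$. Define
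\[
\lambda_j=\log\Big(1+\frac\eta{4s_j}\Big),\qquad w(n)=\sum_j\lambda_jn_j,\qquad\epsilon=\frac\pi{\sqrt{6\beta L}},
\]
\[
Z=\sum_ne^{-\epsilon w(n)}=\prod_j(1-e^{-\epsilon\lambda_j})^{-1}.
\]
Then $\lambda_j\ge c\eta$ and $\epsilon L=\pi^2/(6\beta\epsilon)=\Gamma_N/2$. For every $W>0$,
\begin{equation}\label{count}
\#\{n:w(n)\le W\}\le e^{\epsilon W}Z,\qquad
\sum_{w(n)>W}e^{-(1-\epsilon)w(n)}\le e^{-(1-2\epsilon)W}Z .
\end{equation}
Gaussian integration gives
\begin{equation}\label{bn}
\|b_n\|_x^2=\prod_j\Big(1+\frac{4s_j}\eta\Big)^{-1/2}\binom{2n_j}{n_j}4^{-n_j}e^{-\lambda_jn_j}\le e^{-w(n)} .
\end{equation}
The same bound holds for the version of $b_n$ in the variables $z_1,\dots,z_m$ only.

Let $\K_x=\K(\cdot,x)$, and define the operators
\[
T=\int\K_x\otimes\K_x\,d\mu_x,\qquad T_N=\frac1N\sum_{t=1}^N\K_{x_t}\otimes\K_{x_t}
\]
on $\HH$, so that $\langle Tg,g\rangle_\HH=\|g\|_x^2$. Let $d(\gamma)=\tr\,T(T+\gamma)^{-1}$ be the effective dimension, as in \cite{CDV}. We again need three lemmas.

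\begin{lemma}\label{LZ}
For NSS, $Z\le\exp(\Gamma_N/2+C\log^2L)$. For both kernels, $Z\le N^{1/10}$ and $d(\gamma)\le Ce^{\Gamma_N/2}Z$.
\end{lemma}

\begin{proof}
Each factor of $Z$ is at most $C/(\epsilon\eta)\le L^5$. For the Gaussian kernel this gives $Z\le L^{5m}\le N^{1/10}$.

For NSS, (\ref{sj}) gives $\lambda_j\ge\beta(j-j_1)$ for some integer $0\le j_1\le C\log L$. Hence
\[
\log Z\le5j_1\log L-\int_0^\infty\log(1-e^{-\epsilon\beta t})\,dt\le C\log^2L+\frac{\pi^2}{6\beta\epsilon}.
\]

Let $\tau_n$ be the diagonal entries of $T$ in the basis of Section \ref{S2}. By (\ref{bn}) and $\eta|n|\le Cw(n)$, both kernels satisfy
\begin{equation}\label{tn}
\tau_n\le(C/\epsilon)\,e^{-(1-\epsilon)w(n)} .
\end{equation}
Put $\epsilon'=\epsilon/(1-\epsilon)$. Jensen's inequality for the concave function $t/(t+\gamma)$ gives
\[
d(\gamma)\le\sum_n\frac{\tau_n}{\tau_n+\gamma}\le\sum_n(\tau_n/\gamma)^{\epsilon'}\le(CN/\epsilon)^{\epsilon'}Z\le Ce^{\epsilon L}Z ,
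\]
because $\epsilon^2L$ and $\epsilon\log(1/\epsilon)$ are bounded.
\end{proof}

The next lemma is the main step. For NSS, about $\log N$ coordinates matter, so losing a constant factor in each would cost a power of $N$. We avoid this by smoothing all coordinates at once with a signed mixture of Gaussians of bounded total mass. Mixtures of fixed order are used in fixed dimension in \cite{ES}.

\begin{lemma}\label{Lapprox}
For every $f\in\A$ there is $g\in\HH$ such that
\[
\|f-g\|_x^2\le C(\alpha^m+N^{-1}),\qquad\|g\|_\HH^2\le L^Ce^{3\Gamma_N/4}Z^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $F(z_1,\dots,z_m)$ be the value of $f$ at the point with these coordinates and all others zero. By (\ref{sj}) and (\ref{Lip}), $\|f-F\|_x^2\le C\alpha^m$. There is a constant $\delta'>0$ such that $F$ is holomorphic on $\{\zeta\in\mathbb C^m:|\im\zeta|<\delta'\}$ and bounded there by $C(1+|\zeta|)^p$.

\emph{Smoothing.} Let $\xi$ be standard Gaussian in $\R^m$ and put $F_t(z)=\E F(z+\sqrt t\,\xi)$. Set
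\[
k=\lceil L\rceil,\qquad t_1=\frac{\delta'^2}{4e(m+4k)},\qquad t_0=\frac{t_1}{4k^2}.
\]
Expand $s\mapsto F(z+s\xi)$ at zero to order $2k-1$. Cauchy's estimate on discs of radius $\delta'/(2|\xi|)$ bounds the Lagrange remainder at $s=\sqrt t$ by
\[
Ct^k(2|\xi|/\delta')^{2k}(1+|z|+\sqrt t\,|\xi|)^p .
\]
The odd terms have mean zero, and $\E|\xi|^{4k}\le(m+4k)^{2k}$. Apply the Cauchy--Schwarz inequality to the remainder. For each real $z$ we get a polynomial $P_z$ of degree less than $k$ such that
\begin{equation}\label{taylor}
P_z(0)=F(z),\qquad|F_t(z)-P_z(t)|\le Ce^{-k}(1+|z|)^p\quad(0\le t\le t_1).
\end{equation}

For $\deg P<k$, Markov's inequality on $[0,t_1]$ reads $\max|P'|\le2k^2t_1^{-1}\max|P|$. It implies $\max_{[0,t_1]}|P|\le2\max_{[t_0,t_1]}|P|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\chi$ on $[t_0,t_1]$, of total variation at most $2$, such that $\int P\,d\chi=P(0)$ for all these $P$. Let $\tilde F=\int F_t\,d\chi(t)$. By (\ref{taylor}),
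\begin{equation}\label{smooth}
|\tilde F(z)-F(z)|\le CN^{-1}(1+|z|)^p,\qquad z\in\R^m .
\end{equation}

Writing $F_t$ as a convolution shows that it is entire, with
\[
|F_t(\zeta)|\le e^{|\im\zeta|^2/(2t)}\,\E|F(\re\zeta+\sqrt t\,\xi)| .
\]
Since $t_0\ge cL^{-3}\ge\eta/2$, the function $\tilde F$ is entire and
\begin{equation}\label{growth}
\big|\tilde F(\zeta)e^{\zeta^T\zeta/\eta}\big|\le C(1+|\re\zeta|)^p\,e^{|\re\zeta|^2/\eta}.
\end{equation}

\emph{Coefficients.} The power series of $\tilde F(\zeta)e^{\zeta^T\zeta/\eta}$ gives an expansion $\tilde F=\sum_nc_nb_n$ in $m$ variables, with real coefficients. Put $r_j=e^{-\epsilon\lambda_j}$. Let the real and imaginary parts of the $\zeta_j$ be independent $\mathcal N(0,\eta r_j/4)$ variables. The monomials in $\zeta$ are orthogonal, and $\E|\zeta_j|^{2l}=l!\,(\eta r_j/2)^l$. So (\ref{growth}) gives
\[
A:=\sum_nc_n^2e^{-\epsilon w(n)}=\E\big|\tilde F(\zeta)e^{\zeta^T\zeta/\eta}\big|^2\le C\,\E\big[(1+|\re\zeta|)^{2p}e^{2|\re\zeta|^2/\eta}\big].
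\]
Absorb the exponential into the Gaussian density. This produces the factor $\prod_{j\le m}(1-r_j)^{-1/2}\le Z^{1/2}$, and changes the variances to $\eta r_j/(4(1-r_j))\le\eta/(4\epsilon\lambda_j)\le C/\epsilon$. Hence
\[
A\le C(m/\epsilon)^pZ^{1/2}\le L^CZ^{1/2}.
\]

\emph{Truncation.} Let $W=3L/2$ and $g_0=\sum_{w(n)\le W}c_nb_n$. Then
\begin{equation}\label{coef}
\sum_{w(n)\le W}c_n^2\le e^{\epsilon W}A\le L^Ce^{3\Gamma_N/4}Z^{1/2}\le N .
\end{equation}
The pointwise Cauchy--Schwarz inequality, (\ref{count}) and (\ref{bn}) give
\[
\|\tilde F-g_0\|_x^2\le A\sum_{w(n)>W}e^{-(1-\epsilon)w(n)}\le N^{-3/2+o(1)}Z^{3/2}\le N^{-1}.
\]
Together with (\ref{smooth}), this proves the lemma for the Gaussian kernel, with $g=g_0$.

For NSS, take
\[
g=(g_0-c_0b_0)\exp\Big(-\sum_{j>m}z_j^2/\eta\Big).
\]
The last factor turns each $b_n$ into its version in infinitely many variables. So $\|g\|_\HH^2$ is at most $2/\eta$ times the sum in (\ref{coef}). Since $f(0)=0$, (\ref{smooth}) gives $|c_0|=|\tilde F(0)|\le C/N$. Finally, $\sum_nb_n^2=1$ and (\ref{coef}) give $|g_0-c_0b_0|^2\le N$. The change caused by the last factor thus has squared norm at most $CN\alpha^m/\eta\le N^{-1}$.
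\end{proof}

The third lemma handles the dependence in the data. Only a lower bound on the empirical covariance is needed, an idea also exploited in \cite{ZT}. We use the matrix Chernoff bound \cite{Tropp} in the following form. If $X_1,\dots,X_J$ are independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$, then $\sum_lX_l\succeq(J/2)I$ with probability at least $1-de^{-J/(8R)}$.

\begin{lemma}\label{Ltraj}
For every $f\in\A$ and $g\in\HH$,
\[
\E\|\hat g_N-f\|_x^2\le Cm\Big(\|f-g\|_x^2+\gamma\|g\|_\HH^2+\frac{d(\gamma)}N\Big)+\frac CN .
\]
\end{lemma}

\begin{proof}
\emph{Features with finite memory.} Let $\Pi$ be the orthogonal projection on the span of the basis elements with $w(n)\le7L$. By (\ref{count}) its rank is at most $N$. Put $\psi(x)=\Pi\K_{x^m}$ if $\K(x^m,x^m)\le L^2$, and $\psi(x)=0$ otherwise. We claim that
\begin{equation}\label{psi}
\int\|\K_x-\psi(x)\|_\HH^2\,d\mu_x\le N^{-6}.
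\end{equation}

The projection contributes $\sum_{w(n)>7L}\tau_n\le N^{-6.9+o(1)}$, by (\ref{count}) and (\ref{tn}). For the Gaussian kernel there is no other error. For NSS, $\K_x$ is isometrically the tensor product of $z(x)$ and a Gaussian feature of unit norm. With $z=z(x)$ and $z'=z(x^m)$, this gives
\[
\|\K_x-\K_{x^m}\|_\HH\le|z-z'|\big(1+|z|\sqrt{2/\eta}\big).
\]
The square of the right side has mean at most $C\alpha^m/\eta\le CL^4N^{-8}$. The cutoff contributes at most $Ce^{-cL^2}$, since $|x|_\alpha^2$ has an exponential moment. This proves (\ref{psi}).

\emph{Comparison of covariances.} Let $J=\lfloor N/m\rfloor$. The vectors $\psi_l=\psi(x_{lm})$, $1\le l\le J$, are independent and identically distributed. Put
\[
\Sigma=\E\,\psi_l\otimes\psi_l,\qquad S=\sum_l\psi_l\otimes\psi_l,\qquad\gamma'=N\gamma/J .
\]
On the range of $\Pi$, apply the Chernoff bound to
\[
X_l=(\Sigma+\gamma')^{-1/2}(\psi_l\otimes\psi_l+\gamma')(\Sigma+\gamma')^{-1/2},\qquad R=1+J/L^2 .
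\]
It gives $J\Sigma\preceq2S+N\gamma$, except with probability $Ne^{-L^2/16}$. By (\ref{psi}) and Markov's inequality, $\sum_l\|\K_{x_{lm}}-\psi_l\|_\HH^2\le1$ except with probability $N^{-5}$. In that case $S\preceq2NT_N+2$. Also $T\preceq2\Sigma+2N^{-6}$, again by (\ref{psi}).

So there is an event $\Omega$, determined by $u$ and of probability at least $1-2N^{-5}$, on which
\[
JT\preceq8NT_N+2N\gamma+10\preceq8N(T_N+\gamma).
\]
Since $J\ge N/(2m)$, on $\Omega$ we have
\begin{equation}\label{compare}
T+\gamma\preceq17m\,(T_N+\gamma).
\end{equation}

\emph{Bias and variance.} Let $\bar g$ be the RN computed from the noiseless outputs. Its objective is
\[
\Phi(h)=\frac1N\sum_t\big(f(x_t)-h(x_t)\big)^2+\gamma\|h\|_\HH^2 .
\]
Expanding this quadratic at its minimizer gives $\langle(T_N+\gamma)(g-\bar g),g-\bar g\rangle_\HH\le\Phi(g)$. Hence $\|g-\bar g\|_x^2\le17m\,\Phi(g)$ on $\Omega$. Moreover, $\E\Phi(g)=\|f-g\|_x^2+\gamma\|g\|_\HH^2$.

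Next, $\hat g_N-\bar g=(T_N+\gamma)^{-1}N^{-1}\sum_te_t\K_{x_t}$. The noise is white and independent of $u$. So, on $\Omega$, (\ref{compare}) gives
\[
\E\big[\|\hat g_N-\bar g\|_x^2\,\big|\,u\big]\le\frac{\sigma^2}N\tr\,T(T_N+\gamma)^{-1}\le\frac{17m\sigma^2d(\gamma)}N .
\]

Outside $\Omega$, compare the objective (\ref{RN}) with its value at zero. Since $\tr T\le C$ and $N\gamma\ge1$, we get $\|\hat g_N\|_x^2\le C\sum_ty_t^2$. The fourth moment of $y_t$ is bounded uniformly over $\A$. By the Cauchy--Schwarz inequality, the complement of $\Omega$ contributes at most $CN^{-3/2}$ to the risk.
\end{proof}

Insert the function of Lemma \ref{Lapprox} in Lemma \ref{Ltraj}, and use the bound on $d(\gamma)$. This gives
\[
\E\|\hat g_N-f\|_x^2\le Cm\,\alpha^m+\frac{L^C}N\Big(e^{3\Gamma_N/4}Z^{1/2}+e^{\Gamma_N/2}Z\Big).
\]
For NSS, $\alpha^m\le N^{-8}$, and by Lemma \ref{LZ} both terms in brackets are at most $\exp(\Gamma_N+C\log^2L)$. For the Gaussian kernel, the right side is at most $Cm\alpha^m+N^{-1/2}\le\exp(-cL/\log L)$.\hfill$\blacksquare$

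\subsection*{Proof of Proposition \ref{Pminimax}}

By Proposition \ref{Pball}, $\A$ contains a ball of the NSS space with $\eta=1$. It is therefore enough to treat balls, with $\eta$ fixed.

\emph{A large subspace.} Under $\mathcal N(0,s_j)$, the kernel $e^{-(z-z')^2/\eta}$ on $\R$ has eigenvalues $(1-B_j)B_j^l$, $l\ge0$, where
\[
B_j=\frac{\sqrt{1+8s_j/\eta}-1}{\sqrt{1+8s_j/\eta}+1};
\]
see \cite[Sec.~4.3.1]{RW}. By (\ref{sj}), $\prod_j(1-B_j)>0$, and $B_j\ge\alpha^{j+j_0}$ for a fixed integer $j_0\ge0$.

Let $q=\lfloor(L-2\Gamma_N)/\beta\rfloor$, and let $D$ be the number of multi-indices with $\sum_j(j+j_0)n_j\le q$. The Gaussian kernel in $z_1,\dots,z_q$ then has at least $D$ eigenvalues that are not smaller than $c\alpha^q$.

The number $D$ counts the partitions of the integers $0,\dots,q$ into parts larger than $j_0$. Let $\mathfrak p(q)$ be the number of all partitions of $q$. Deleting the parts of size at most $j_0$ maps at most $(q+1)^{j_0}$ partitions of $q$ to the same one. Hence
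\[
(q+1)^{-j_0}\,\mathfrak p(q)\le D\le(q+1)\,\mathfrak p(q).
\]
The Hardy--Ramanujan formula \cite{HR} gives $\log\mathfrak p(q)=\pi\sqrt{2q/3}+O(\log q)$. Since $\sqrt q=\sqrt{L/\beta}+O(1)$,
\begin{equation}\label{D}
\log D=\Gamma_N+O(\log L).
\end{equation}

Take the span of the $D$ eigenfunctions and keep the functions that vanish at zero. Each has an expansion $\sum_{n\ne0}c_nb_n$ in $q$ variables, where $\sum c_n^2$ is at most $C\alpha^{-q}$ times its squared $L^2$ norm. Multiply these functions by $\exp(-\sum_{j>q}z_j^2/\eta)$. This multiplies squared $L^2$ norms by $\prod_{j>q}(1+4s_j/\eta)^{-1/2}\ge c$. By the description of the NSS basis, we obtain a subspace $V\subset\HH$ of dimension at least $D-1$ on which
\[
\|g\|_\HH^2\le C\alpha^{-q}\|g\|_x^2\le CNe^{-2\Gamma_N}\|g\|_x^2 .
\]

\emph{Testing.} We use Assouad's argument \cite[Ch.~2]{Tsy}. Choose $h_1,\dots,h_{D-1}\in V$ orthonormal in $L^2(\mu_x)$, and put
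\[
f_\omega=\tau\sum_l\omega_lh_l,\qquad\omega\in\{-1,1\}^{D-1},\qquad\tau=\frac\sigma{2\sqrt N}.
\]
By (\ref{D}), $\|f_\omega\|_\HH^2\le CDe^{-2\Gamma_N}\to0$. So all these systems lie in the ball for large $N$.

Let $\omega$ and $\omega'$ differ in one sign. The law of $u$ does not depend on the system, and each $x_t$ has law $\mu_x$. The Kullback--Leibler divergence between the two laws of the data is therefore
\[
\frac N{2\sigma^2}\|f_\omega-f_{\omega'}\|_x^2=\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Thus, for uniform $\omega$, any guess of $\omega_l$ is wrong with probability at least $1/4$. Apply this to the sign of $\int\hat fh_l\,d\mu_x$. Bessel's inequality gives
\[
\max_\omega\E\|\hat f-f_\omega\|_x^2\ge\frac{(D-1)\tau^2}4=\frac{\sigma^2(D-1)}{16N},
\]
and (\ref{D}) completes the proof.\hfill$\blacksquare$

\end{document}
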